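\documentclass[10pt]{extarticle}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1in,bottom=1in,left=1in,right=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Stochastic production planning and the speed of regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether a factory pays more when economic regimes alternate faster. For the long run cost of a nondegenerate diffusion reflected in a ball, with strictly convex superlinear production costs, we give a complete answer. The cost is nondecreasing in the switching speed for all holding costs if and only if the production cost is, up to a potential term and a holding cost, the quadratic form of the inverse demand covariance times one constant common to all regimes. For other quadratic forms and nonnegative holding costs, we bound the fraction of the cost that faster switching can save, with the best constant. We also treat the discounted problem with production cost $|p|^2$. With two regimes, one discount rate, no inventory threshold and convex holding costs of at most quadratic growth, the value averaged over the stationary regime is always monotone in the speed exactly when the volatilities agree. With a threshold and equal volatilities, an integral of the solution is monotone.
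\end{abstract}

\section{Introduction}

This paper studies how the optimal cost of a production plan depends on the pace of the economic cycle. Our starting point is the model of Canepa, Covei and Pirvu \cite{CCP}, in which a Markov chain modulates the volatility of demand and the cost of holding inventory. We multiply all transition rates by a speed $\omega>0$. This shortens every regime and preserves the share of time spent in it. A faster cycle leaves less time to adapt the inventory, but it also ends unfavorable periods sooner, so the sign of the effect is not evident.

Production planning over a business cycle is solved for one good in \cite{CLP}. The paper \cite{CCP} allows many goods and solves the Hamilton Jacobi Bellman (HJB) system after an exponential change of variable. A numerical and sensitivity analysis is given in \cite{C1}, and the whole space problem is treated in \cite{C2}. Existence and uniqueness for ergodic systems with general convex Hamiltonians are proved in \cite{ABR}. The limit of fast switching is studied in \cite{SZ} and \cite{MT}. Comparisons between two finite speeds are known in neighboring subjects. For queues, which involve no control, the question goes back to \cite{Ross}, and \cite{BR} answers it for stochastically monotone chains. The closest result to ours is due to Liu, Lou, Peng and Zhou \cite{LLPZ}. Settling a conjecture of \cite{HMP}, they show that the principal eigenvalue of a linear time periodic parabolic operator is monotone in the frequency. In control terms this concerns a deterministic cycle and a quadratic cost matched to the noise. With random regimes the exponential change of variable leaves a logarithmic coupling, so there is no linear eigenvalue problem. We know of no earlier comparison of two finite speeds for these systems, and of no converse to a theorem of this kind.

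Our main result, Theorem \ref{rigid}, classifies the models whose long run cost is nondecreasing in $\omega$ for all holding costs. It applies to every irreducible finite chain, every smooth nondegenerate diffusion reflected in a ball, and every strictly convex superlinear production cost that depends smoothly on the inventory. Monotonicity holds exactly for the models in which \emph{the same} exponential change of variable removes the gradient term in all regimes. It thus holds for the cost $|p|^2$ with one common scalar volatility. It fails if the volatility depends on the regime, on the good or on the inventory, and it fails for $|p|^m$ with $m>1$, $m\neq2$. Theorem \ref{long} measures the failure for quadratic costs. In particular, if the production cost is $|p|^2$, the holding costs are nonnegative and the volatilities lie in $[\sigma_-,\sigma_+]$, then speeding up the cycle multiplies the long run cost by at least
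\[
\frac{4\sigma_-^2\sigma_+^2}{(\sigma_-^2+\sigma_+^2)^2},
\]
and this constant is optimal. For equal volatilities the theorem also describes the closure of the set of cost curves.

Two further theorems concern the discounted system of \cite{CCP}. Theorem \ref{disc} assumes two regimes, one discount rate, convex holding costs of at most quadratic growth and no threshold. It compares two speeds at every initial inventory, with an error that is independent of the holding costs and vanishes for equal volatilities. Theorem \ref{exit} keeps the threshold, assumes equal volatilities and gives a monotone integral quantity. We make no pointwise claim in that case.

Several ideas come from elsewhere. The splitting of a drift into an osmotic and a current part is Nelson's \cite{Nel}, and our variational formula is in the spirit of \cite{Hol}. We were guided by the analogy between a squared volatility and the temperature of a heat engine \cite{CA}, \cite{SS}. The coupling in Theorem \ref{disc} adapts the regret estimate for gradient descent \cite{Zin}. Theorem \ref{rigid} uses Minty's device \cite{Min}, confinement to a curve by a large drift as in \cite{Kat}, and Landauer's observation \cite{Lan} that a nonuniform temperature can favor the shallower of two wells.

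Section \ref{sec2} describes the model and the two cost criteria. Section \ref{sec3} contains the theorems and their proofs.

\section{Formulation of the model \label{sec2}}

Let $Q=(q_{ij})$ be an irreducible rate matrix on $\{1,\dots,k\}$, $k\geq2$, with stationary law $\pi$. The regime $\epsilon(t)$ is a Markov chain with rate matrix $\omega Q$, independent of an $N$-dimensional Brownian motion $w$. When $k=2$ we write $q_{12}=a_1$ and $q_{21}=a_2$, so that $\pi=(a_2,a_1)/(a_1+a_2)$. The inventory $y$ and the production rate $p$, both net of demand, are related by
\begin{equation}
dy=p\,dt+\sigma_{\epsilon(t)}\,dw,\qquad y(0)=x, \label{sde}
\end{equation}
where $\sigma_i>0$ and $p$ is progressively measurable. The holding cost in regime $i$ is $f_i$.

We denote by $B_R$ the open ball of radius $R$ about the origin and by $n$ its outer normal. For a family of functions $h=(h_1,\dots,h_k)$ we put
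\[
(Qh)_i=\sum_jq_{ij}h_j,\qquad \bar h=\sum_i\pi_ih_i,\qquad \av{h}=\int_{B_R}\bar h\,dx .
\]
Products and nonlinear functions of such families are taken regime by regime.

\subsection{The Objective}

We want to know how two optimal costs depend on $\omega$. The first is the \textbf{discounted cost} of \cite{CCP},
\begin{equation}
z_i^\omega(x)=\inf_pE\Big[\int_0^\tau e^{-\int_0^t\alpha_{\epsilon(s)}ds}\big(|p(t)|^2+f_{\epsilon(t)}(y(t))\big)dt\ \Big|\ \epsilon(0)=i\Big]. \label{value}
\end{equation}
Here $\alpha_i\geq0$, and $\tau$ is the exit time from $B_R$, with $\tau=\infty$ if $R=\infty$. The discount factor is written $e^{-\alpha_{\epsilon(t)}t}$ in \cite{CCP}. The two forms agree for equal rates, and (\ref{value}) is the one that leads to the HJB system studied there.

The second is the \textbf{long run cost}. Now $R<\infty$, and the inventory is reflected at $\partial B_R$ free of charge. Since we aim at a classification, we allow general coefficients. The diffusion matrices $A_i(x)$ are symmetric, positive definite and smooth on $\overline B_R$. The production costs $\ell_i(x,p)$ are continuous on $\overline B_R\times\R^N$, smooth in $x$ for each $p$, strictly convex in $p$, and superlinear in $p$ uniformly in $x$. A \emph{feedback} is a family $b$ of bounded measurable vector fields. It defines a process with generator
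\[
\mathcal Lh=\dv(A\nabla h)+b\cdot\nabla h+\omega Qh,\qquad A\nabla h\cdot n=0\ \text{ on }\partial B_R .
\]
Its stationary law is $\pi_i\rho_i(x)\,dx$, where each $\rho_i$ is a probability density and
\begin{equation}
\av{(\rho b-A\nabla\rho)\cdot\nabla h+\omega\rho\,Qh}=0\qquad\text{for all }h\in H^1(B_R)^k. \label{stat}
\end{equation}
The optimal average cost per unit of time is
\begin{equation}
\lambda(\omega)=\inf_bJ_\omega(b),\qquad J_\omega(b)=\av{\rho\,(\ell(x,b)+f)}, \label{lam}
\end{equation}
where the $f_i$ are continuous on $\overline B_R$. The dynamics and production cost of \cite{CCP} correspond to
\begin{equation}
A_i=\tfrac12\sigma_i^2I,\qquad \ell_i(x,p)=|p|^2. \label{basic}
\end{equation}

\section{The Methodology \label{sec3}}

The HJB system of (\ref{value}) is
\begin{equation}
-\frac{\sigma_i^2}{2}\Delta z_i+\frac14|\nabla z_i|^2+\alpha_iz_i-\omega(Qz)_i=f_i\ \text{ in }B_R,\qquad z_i=0\ \text{ on }\partial B_R, \label{hjb}
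\end{equation}
and the optimal production rate is $-\frac12\nabla z_i$. Let $R<\infty$ and let $f_i\geq0$ be Lipschitz. As in \cite{CCP}, the substitution $u_i=e^{-z_i/2\sigma_i^2}$ turns (\ref{hjb}) into a cooperative semilinear system. The functions $z_i=0$ and $z_i=C(R^2-|x|^2)$, with $C$ large, are a subsolution and a supersolution. Monotone iteration \cite{Sat} and Schauder estimates \cite{GT} give a nonnegative solution in $C^{2,1/2}(\overline B_R)^k$, which is unique by the maximum principle.

We shall use the following entropy inequality. For positive functions $\rho_i$, the bound $\ln t\leq t-1$ gives
\begin{equation}
S(\rho):=-\av{\rho\,Q\ln\rho}=-\int_{B_R}\sum_{i\neq j}\pi_iq_{ij}\rho_i\ln\frac{\rho_j}{\rho_i}\,dx\ \geq\ -\av{Q\rho}=0. \label{ent}
\end{equation}

\subsection{The discounted cost}

\begin{theorem}\label{disc}
Let $k=2$, $R=\infty$ and $\alpha_1=\alpha_2=\alpha>0$. Let $f_1,f_2$ be convex, with $0\leq f_i\leq M(1+|x|^2)$ for some $M$. Then, for $0<\omega<\omega'$ and $x\in\R^N$,
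\begin{equation}
\bar z^{\,\omega}(x)\leq\bar z^{\,\omega'}(x)+\Gamma\,(\omega'-\omega),\qquad\Gamma=\frac N\alpha\,\frac{a_1a_2}{a_1+a_2}\,(\sigma_1-\sigma_2)^2. \label{add}
\end{equation}
If $\sigma_1\neq\sigma_2$, no constant smaller than $\Gamma/2$ can replace $\Gamma$ for all such costs. Hence $\bar z^{\,\omega}(x)$ is nondecreasing in $\omega$ for all such costs and all $x$ if and only if $\sigma_1=\sigma_2$.
\end{theorem}

\subparagraph{\textbf{Proof}}
Step 1 identifies the value function. Step 2 runs the production rule designed for the fast cycle in the slow one. Step 3 treats the constant.

\textbf{Step 1} By comparison, the solutions of (\ref{hjb}) increase with $R$ and stay below a supersolution $C_1|x|^2+C_2$. Interior estimates for the semilinear system show that their limit $z$ is a nonnegative $C^2$ solution on $\R^N$ with at most quadratic growth.

Every such solution equals $z^\omega$. Indeed, for a control of finite cost, Hardy's inequality
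\[
\int_0^\infty e^{-\alpha t}\Big|\int_0^tp\,ds\Big|^2dt\leq\frac4{\alpha^2}\int_0^\infty e^{-\alpha t}|p|^2dt
\]
gives $\liminf_{t\to\infty}e^{-\alpha t}E|y(t)|^2=0$. It\^o's formula then shows that the cost is at least $z$. For the feedback $-\frac12\nabla z$, It\^o's formula and $z\geq0$ bound by $z$ the cost accrued until the exit from any ball. This excludes explosion and proves equality.

The dynamics are linear and the costs convex, so each $z_i^\omega$ is convex. Consequently $|\nabla z_i^\omega(x)|\leq C(1+|x|)$ and $x\cdot\nabla z_i^\omega(x)\geq-z_i^\omega(0)$.

\textbf{Step 2} Put $z=z^{\omega'}$ and $\phi_i=z_i-\bar z$. Since there are two regimes,
\[
Qz=-(a_1+a_2)\phi .
\]
Let $\epsilon$ be the stationary chain of speed $\omega$, and let $y(0)=\eta(0)=x$ and
\[
dy=-\tfrac12\nabla z_{\epsilon(t)}(y)\,dt+\sigma_{\epsilon(t)}dw,\qquad d\eta=-\tfrac12\nabla\bar z(\eta)\,dt+\bar\sigma\,dw .
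\]
By Step 1, the second moments of both processes grow at most linearly in time. It\^o's formula and (\ref{hjb}) at speed $\omega'$ show that the expected discounted cost along $y$ equals
\begin{equation}
\bar z(x)+(\omega'-\omega)(a_1+a_2)\,E\int_0^\infty e^{-\alpha t}\phi_{\epsilon(t)}(y(t))\,dt. \label{cost}
\end{equation}
Convexity of $z_i$ and of $\bar z$ gives
\[
(y-\eta)\cdot\big(\nabla z_i(y)-\nabla\bar z(\eta)\big)\geq z_i(y)-z_i(\eta)+\bar z(\eta)-\bar z(y)=\phi_i(y)-\phi_i(\eta).
\]
The process $\eta$ is independent of the chain, so $E\phi_{\epsilon(t)}(\eta(t))=0$. Therefore
\[
\frac d{dt}E|y-\eta|^2\leq-E\phi_{\epsilon(t)}(y(t))+N\pi_1\pi_2(\sigma_1-\sigma_2)^2 .
\]
Multiply by $e^{-\alpha t}$ and integrate. The left side becomes $\alpha\int_0^\infty e^{-\alpha t}E|y-\eta|^2dt\geq0$. Hence (\ref{cost}) is at most $\bar z(x)+\Gamma(\omega'-\omega)$, which proves (\ref{add}).

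\textbf{Step 3} For $f_i=M_i|x|^2$ the solution has the form $P_i|x|^2+c_i$, where
\[
P_i^2+\alpha P_i-\omega(QP)_i=M_i,\qquad\bar z^{\,\omega}(0)=\frac N\alpha\sum_i\pi_i\sigma_i^2P_i .
\]
The positive solution $P$ is smooth in $\omega$ near $0$. At $\omega=0$,
\[
\frac{d}{d\omega}\bar z^{\,\omega}(0)=\frac N\alpha\,\frac{a_1a_2}{a_1+a_2}\,(P_2-P_1)\Big(\frac{\sigma_1^2}{2P_1+\alpha}-\frac{\sigma_2^2}{2P_2+\alpha}\Big).
\]
Choose $M_i$ so that $P_i=t\sigma_i$ at $\omega=0$. As $t\to\infty$ this derivative tends to $-\Gamma/2$. \hfill$\square$

\begin{remark}
Theorem \ref{disc} does not extend to all chains. Consider the \emph{cyclic chain} on the phases $\vartheta_i=2\pi i/k$, which moves from $i$ to $i+1$ modulo $k$ at rate $k/2\pi$. On smooth functions of the phase, $Q=\partial_\vartheta+O(1/k)$. Take $N=\alpha=\sigma_i=1$ and quadratic holding costs for which $z_i=P_ix^2-2l_ix+c_i$ at $\omega=0$, with $P_i>0$. The computation of Step 3 gives, at $\omega=0$,
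\[
\frac{d}{d\omega}\bar z^{\,\omega}(0)=\frac1k\sum_i\Big[\Big(1+\frac{2l_i^2}{P_i+1}\Big)\frac{(QP)_i}{2P_i+1}-\frac{2l_i}{P_i+1}(Ql)_i\Big].
\]
Let $(P_i,l_i)$ run along a smooth closed curve. As $k\to\infty$, the sum tends to the integral of a one-form which is not closed where $l\neq0$. It is therefore negative for a suitably oriented small circle and large $k$.
\end{remark}

\subsection{A finite threshold}

For $R<\infty$ the value functions are no longer convex. The next result needs no convexity and allows any chain.

\begin{theorem}\label{exit}
Let $R<\infty$, $\sigma_i=\sigma$ for all $i$ and $\alpha_i\geq0$, and let $f_i\geq0$ be Lipschitz. Let $z^\omega$ solve (\ref{hjb}), and put $\psi(t)=e^{-t}-1+t$. Then
\[
\mathcal E(\omega)=\av{\tfrac14|\nabla z^\omega|^2+\alpha\sigma^2\psi(z^\omega/\sigma^2)}
\]
is nonincreasing in $\omega$. In particular, without discounting, the mean square of the optimal production rate over $B_R$ and over the regimes is nonincreasing.
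\end{theorem}

\subparagraph{\textbf{Proof}}
Step 1 proves an identity with a free weight $\rho$, and Step 2 chooses the weight. We write $T=\sigma^2$.

\textbf{Step 1} Let $\rho_i\in C^1(\overline B_R)$ be positive and equal to $1$ on $\partial B_R$. For $v$ vanishing on $\partial B_R$ define
\[
\mathcal F(\rho)=\av{\rho f+\frac{T^2|\nabla\rho|^2}{4\rho}+\alpha T\rho(\ln\rho-1)},\qquad
\Phi_\omega(v)=\av{\rho\Big(\omega Qv-\frac14|\nabla v|^2-\alpha T\psi(v/T)\Big)}.
\]
Multiply (\ref{hjb}) by $\pi_i\rho_i$, sum over $i$, integrate by parts and complete the square. With $z=z^\omega$, this gives
\[
-\frac T2\int_{\partial B_R}\partial_n\bar z-T\av{\alpha e^{-z/T}}=\mathcal F(\rho)+\omega TS(\rho)+\Phi_\omega(z+T\ln\rho).
\]
The left side does not depend on $\rho$. Evaluating the right side at $\rho=1$, we obtain
\begin{equation}
\mathcal F(1)-\mathcal E(\omega)=\mathcal F(\rho)+\omega TS(\rho)+\Phi_\omega(z^\omega+T\ln\rho). \label{id}
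\end{equation}

\textbf{Step 2} Let $\omega<\omega'$ and $z'=z^{\omega'}$, and let $Q^*$ be the adjoint of $Q$ in $L^2(\pi)$. We choose $\rho$ as the solution of
\begin{equation}
\alpha\rho-\frac T2\Delta\rho-\frac12\dv(\rho\nabla z')-\omega'Q^*\rho=\alpha e^{-z'/T}\ \text{ in }B_R,\qquad\rho=1\ \text{ on }\partial B_R. \label{adj}
\end{equation}
The operator on the left is the adjoint of $\mathcal M=\alpha-\frac T2\Delta+\frac12\nabla z'\cdot\nabla-\omega'Q$, which satisfies the maximum principle. Thus (\ref{adj}) has a classical solution by the Fredholm alternative. For smooth $g\geq0$, the solution of $\mathcal Mh=g$ with zero boundary values is nonnegative, and Green's formula gives
\[
\av{\rho g}=\av{\alpha e^{-z'/T}h}-\frac T2\int_{\partial B_R}\partial_n\bar h\geq0 .
\]
Hence $\rho\geq0$, and $\rho>0$ by the strong maximum principle.

Equation (\ref{adj}) says that $v'=z'+T\ln\rho$ is a critical point of the concave functional $\Phi_{\omega'}$. It is therefore a maximizer. For every $v$ the map $\omega\mapsto\Phi_\omega(v)$ is affine, and $\Phi_0(v)\leq0=\Phi_{\omega'}(0)$. It follows that
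\[
\Phi_\omega(v)\leq\max\{0,\Phi_{\omega'}(v)\}\leq\Phi_{\omega'}(v').
\]
Applying (\ref{id}) at both speeds with this $\rho$, and using (\ref{ent}), we get $\mathcal E(\omega')\leq\mathcal E(\omega)$. \hfill$\square$

\subsection{The long run cost}

We first record standard facts about (\ref{stat}).

\begin{lemma}\label{lem}
For every feedback $b$ and every $\omega\geq0$, equation (\ref{stat}) has a unique solution $\rho\in H^1(B_R)^k$ whose components have integral one. It is positive in $B_R$. If $b$ is smooth on $\overline B_R$, then $\rho$ is smooth and positive there. The $H^1$ norm of $\rho$ is bounded in terms of $\|b\|_\infty$, uniformly in $\omega$. If $b^j\to b$ weakly-$*$ in $L^\infty$ and $\omega_j\to\omega<\infty$, then $\rho^j\to\rho$ in $L^2$.
\end{lemma}

\subparagraph{\textbf{Proof}}
Let $\omega>0$; for $\omega=0$ one argues in each regime separately. By the strong maximum principle and Hopf's lemma, $\mathcal Lh\geq0$ forces $h$ to be a constant. By the Fredholm alternative the solutions of (\ref{stat}) form a line. None of them changes sign, since it would then be orthogonal to a positive function, which would lie in the range of $\mathcal L$. Testing with functions of the regime alone shows that all components have the same integral. Harnack's inequality, Hopf's lemma and elliptic regularity give positivity and smoothness.

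Testing with $h=\rho$ and using $\av{\rho\,Q\rho}\leq0$, we get $\|\nabla\rho\|_2\leq C\|b\|_\infty\|\rho\|_2$. The inequality $\|\rho\|_2\leq\delta\|\nabla\rho\|_2+C_\delta\|\rho\|_1$ then gives the $H^1$ bound. The last claim follows from Rellich's theorem and uniqueness. \hfill$\square$

\medskip
In particular, smooth feedbacks suffice in (\ref{lam}). Define
\[
H_i(x,q)=\sup_p\{-p\cdot q-\ell_i(x,p)\}.
\]
Both $H_i$ and $D_qH_i$ are continuous. If $z\in C^2(\overline B_R)^k$ and $A\nabla z\cdot n=0$ on $\partial B_R$, then $\av{\rho\,\mathcal Lz}=0$. This gives the verification inequality
\begin{equation}
J_\omega(b)\geq\av{\rho\,\big(f+\dv(A\nabla z)-H(x,\nabla z)+\omega Qz\big)},\quad\text{with equality if }b=-D_qH(x,\nabla z). \label{ver}
\end{equation}

\begin{theorem}\label{long}
Let $f_i\geq0$ and $\ell_i(x,p)=C_i(x)p\cdot p$, with $C_i$ symmetric. Suppose that the eigenvalues of all the matrices $2A_i(x)C_i(x)$ lie in $[T_-,T_+]\subset(0,\infty)$; in the model (\ref{basic}) they are the numbers $\sigma_i^2$.
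\begin{enumerate}
\item[(i)] For $0<\omega<\omega'$,
\[
\lambda(\omega')\geq\kappa\,\lambda(\omega),\qquad\kappa=\frac{4T_-T_+}{(T_-+T_+)^2}.
\]
\item[(ii)] The constant $\kappa$ is optimal, already for (\ref{basic}) with a suitable chain on two regimes and a common convex holding cost.
\item[(iii)] If $T_-=T_+$, then $\lambda$ is a nondecreasing concave function of $\omega^2$. Conversely, every nonnegative function on $(0,\infty)$ with this property is a locally uniform limit of cost curves of models (\ref{basic}) with one good and equal volatilities, where $R$, the chain, the volatility and $f\geq0$ are allowed to vary.
\end{enumerate}
\end{theorem}

\subparagraph{\textbf{Proof}}
Step 1 writes $\lambda$ as a lower envelope of parabolas, and Step 2 bounds their linear coefficient. Steps 3 and 4 contain the examples.

\textbf{Step 1} Let $\mathcal A$ be the set of smooth pairs $(\rho,v)$ in which the $\rho_i$ are positive probability densities, the $v_i$ are vector fields, and
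\begin{equation}
\av{\rho\,(v\cdot\nabla h+Qh)}=0\qquad\text{for all }h\in H^1(B_R)^k. \label{cur}
\end{equation}
This set does not depend on $\omega$. Put $g=A\nabla\ln\rho$. By (\ref{stat}), a smooth feedback $b$ has stationary density $\rho$ at speed $\omega$ if and only if $b=g+\omega v$ with $(\rho,v)\in\mathcal A$. In terms of the inner product $(X,Y)=\av{\rho\,CX\cdot Y}$ and its norm, we obtain
\begin{equation}
\lambda(\omega)=\inf_{(\rho,v)\in\mathcal A}\Big\{\av{\rho f}+\|g+\omega v\|^2\Big\}. \label{env}
\end{equation}
Taking $h=\ln\rho$ in (\ref{cur}) and using (\ref{ent}) gives
\begin{equation}
\big((2AC)^{-1}g,v\big)=\tfrac12\av{\rho\,v\cdot\nabla\ln\rho}=\tfrac12S(\rho)\geq0. \label{law}
\end{equation}

\textbf{Step 2} Put $T_*=2T_-T_+/(T_-+T_+)$ and $\delta=(T_+-T_-)/(T_++T_-)$. Multiplication by $2AC$ is self-adjoint for our inner product, and $|1-T_*/t|\leq\delta$ on $[T_-,T_+]$. Hence (\ref{law}) yields
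\[
(g,v)\geq\big((I-T_*(2AC)^{-1})g,v\big)\geq-\delta\|g\|\|v\| .
\]
It follows that $\|g+\omega'v\|^2\geq(1-\delta^2)\|g\|^2=\kappa\|g\|^2$. By convexity in $\omega$,
\[
\|g+\omega v\|^2\leq\max\{\|g\|^2,\|g+\omega'v\|^2\}\leq\kappa^{-1}\|g+\omega'v\|^2 .
\]
Since $f\geq0$, this proves (i). If $\delta=0$, then $(g,v)\geq0$. Each parabola in (\ref{env}) is then nondecreasing and concave in $\omega^2$, and so is their infimum.

\textbf{Step 3} Consider (\ref{basic}) with $k=2$, $\nu_i=\sigma_i^2/2$ and $f_1=f_2=f=M(|x|-R/2)_+^2$. Let $\Lambda(\nu)$ be the first Neumann eigenvalue of $-4\nu^2\Delta+f$ in $B_R$, with eigenfunction $\varphi_\nu>0$ normalized in $L^2$. Inequality (\ref{ver}) with $z_i=-4\nu_i\ln\varphi_{\nu_i}$ gives
\[
\liminf_{\omega\to0}\lambda(\omega)\geq\sum_i\pi_i\Lambda(\nu_i).
\]
Next use $b=2\bar\nu\nabla\ln\varphi_{\bar\nu}$ in both regimes and let $\omega\to\infty$. Dividing (\ref{stat}) by $\omega$ shows that every weak $H^1$ limit of $\rho$ is independent of the regime. Test functions independent of the regime identify this limit as $\varphi_{\bar\nu}^2$. Thus
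\[
\limsup_{\omega\to\infty}\lambda(\omega)\leq\int_{B_R}\big(4\bar\nu^2|\nabla\varphi_{\bar\nu}|^2+f\varphi_{\bar\nu}^2\big)dx=\Lambda(\bar\nu).
\]
As $M\to\infty$, $\Lambda(\nu)$ tends to $4\nu^2$ times the first Dirichlet eigenvalue of $-\Delta$ in $B_{R/2}$. The quotient of the two bounds therefore tends to $\bar\nu^2/\sum_i\pi_i\nu_i^2$. This equals $\kappa$ when $\pi_1\nu_1=\pi_2\nu_2$, which proves (ii).

\textbf{Step 4} For the converse in (iii), it suffices to approximate on bounded intervals the functions
\[
\lambda_*(\omega)=\min_{1\leq j\leq m}\big(F_j+\tfrac12r_j^2\omega^2\big),\qquad F_j\geq0 .
\]
Choose $R$ and targets $c_j(\vartheta)=x_j+r_j\sin\vartheta$ with disjoint ranges in $(-R,R)$. Use the cyclic chain of the Remark, a volatility $\sigma$, and
\[
f_i(x)=\min_j\{F_j+M|x-c_j(\vartheta_i)|\}.
\]
Let $\zeta_j\in C_c^\infty(-R,R)$ have disjoint supports and equal $1$ near the range of $c_j$. Let $h_j$ be periodic with $h_j'=\frac12r_j^2-(c_j')^2$, and set
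\[
z(x,\vartheta)=\omega\sum_j\zeta_j(x)\big[h_j(\vartheta)-2c_j'(\vartheta)(x-c_j(\vartheta))\big].
\]
The function $\omega\partial_\vartheta z-\frac14(\partial_xz)^2$ equals $\frac12r_j^2\omega^2$ at $x=c_j(\vartheta)$. Fix $M$ above its Lipschitz constant in $x$ for all the speeds considered. Then (\ref{ver}) gives $\lambda(\omega)\geq\lambda_*(\omega)-O(\sigma^2+1/k)$.

For the opposite bound use $b=\omega c_j'-(x-c_j)$, and test (\ref{stat}) with $(x-c_j)^2$. After an integration by parts the boundary term has a favorable sign, and we find $\av{\rho\,(x-c_j)^2}\leq\sigma^2/2+O(1/k)$. Hence $J_\omega(b)\leq F_j+\frac12r_j^2\omega^2+o(1)$ as $\sigma\to0$ and $k\to\infty$, uniformly for bounded $\omega$. \hfill$\square$

\subsection{Characterization of the monotone models}

We return to the general coefficients of Section \ref{sec2}.

\begin{theorem}\label{rigid}
Fix $N\geq1$, $R<\infty$, an irreducible rate matrix $Q$ on $k\geq2$ regimes, and coefficients $A_i$, $\ell_i$ as in Section \ref{sec2}. The following statements are equivalent.
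\begin{enumerate}
\item[(a)] For all smooth holding costs $f_i\geq0$, convex or not, $\lambda$ is nondecreasing on $(0,\infty)$.
\item[(b)] There are a constant $T>0$ and a smooth function $V$, both independent of the regime, such that
\[
\ell_i(x,p)=\frac T2\,A_i(x)^{-1}p\cdot p+\nabla V(x)\cdot p+\ell_i(x,0).
\]
\end{enumerate}
\end{theorem}

Under (b), the single substitution $u_i=e^{-(z_i+V)/2T}$ removes the gradient term from $\dv(A_i\nabla z_i)-H_i(x,\nabla z_i)$ in every regime.

\subparagraph{\textbf{Proof}}
Assume (b). Taking $h_i=V$ in (\ref{cur}) gives $\av{\rho\,v\cdot\nabla V}=0$. The last two terms of $\ell_i$ thus add to each parabola in (\ref{env}) a constant independent of $\omega$. By (\ref{law}) the parabolas are nondecreasing, and (a) follows.

Now assume (a). It then holds for all continuous $f$, because $\lambda$ is $1$-Lipschitz in $f$ for the uniform norm and commutes with adding constants. Step 1 turns (a) into a monotonicity property of stationary densities. Step 2 shows that the costs are quadratic. Step 3 transfers the monotonicity to closed curves. Steps 4 and 5 identify the quadratic and the linear term.

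\textbf{Step 1} For $u\in C_c^\infty(B_R)$, let $m_i[u]$ be the stationary density of regime $i$ alone, that is for $\omega=0$, under the feedback $-D_qH_i(x,\nabla u)$. Given $z\in C_c^\infty(B_R)^k$ and $\omega>0$, choose
\[
f=H(x,\nabla z)-\dv(A\nabla z)-\omega Qz .
\]
Then (\ref{ver}) gives $\lambda(\omega)=0$ and $\lambda(2\omega)\leq\omega\av{\rho\,Qz}$, where $\rho$ is the stationary density of $-D_qH(x,\nabla z)$ at speed $2\omega$. So $\av{\rho\,Qz}\geq0$. Letting $\omega\to0$ and using Lemma \ref{lem}, we get
\[
\sum_i\pi_i\int m_i[z_i]\,(Qz)_i\,dx\geq0 .
\]
Take $z_j=u+t\phi$ and $z_i=u$ for $i\neq j$, so that $(Qz)_i=tq_{ij}\phi$. Letting $t\to0$ from both sides gives $\sum_i\pi_im_i[u]q_{ij}=0$ for every $j$. By irreducibility,
\begin{equation}
m_1[u]=\dots=m_k[u]=:m[u]. \label{same}
\end{equation}
The choice $t=1$, $\phi=\tilde u-u$ now gives
\begin{equation}
\int(u-\tilde u)\big(m[u]-m[\tilde u]\big)dx\leq0\qquad\text{for all }u,\tilde u\in C_c^\infty(B_R). \label{mon}
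\end{equation}
Until the last paragraph of the proof we fix a regime and drop its index.

\textbf{Step 2} Fix $q\in\R^N$, $e\neq0$, a ball $B'$ with closure in $B_R$, and $u\in C_c^\infty(B_R)$ with $\nabla u=q$ on $B'$. For $\zeta\in C_c^\infty(B')$ and a smooth $1$-periodic function $\xi$, put
\[
u_j=u+j^{-1}\zeta(x)\,\xi(je\cdot x).
\]
Then $u_j\to u$ uniformly, and $D_qH(x,\nabla u_j)$ converges weakly-$*$ to $D_qH(x,\nabla u)+F(x,\zeta(x))$, where
\[
F(x,r)=\int_0^1D_qH\big(x,q+r\xi'(t)e\big)dt-D_qH(x,q).
\]
By Lemma \ref{lem}, $m[u_j]$ converges to the stationary density $m_*$ of the limit feedback. From (\ref{mon}) we get $\int(u-\tilde u)(m_*-m[\tilde u])\,dx\leq0$. Choosing $\tilde u=u+t\phi$ and letting $t\to0$ from both sides shows that $m_*=m[u]$.

Thus $m[u]$ is stationary for two feedbacks which differ by $F(x,\zeta(x))$. Subtract the two equations and test with the coordinate functions. This gives
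\[
\int m[u]\,F(x,\zeta(x))\,dx=0 .
\]
Let $\zeta$ tend to the indicator of an arbitrary ball in $B'$. Since $m[u]>0$, we conclude that $F(x,1)=0$ on $B'$. Now let $\xi'$ tend boundedly to a function equal to $1$ on half of the period and to $-1$ on the other half. We obtain
\[
D_qH(x,q+e)+D_qH(x,q-e)=2D_qH(x,q).
\]
By continuity, $D_qH$ is affine in $q$ for all $x\in\overline B_R$. Its matrix $G(x)$ is symmetric, and it is positive definite because $\ell$ is finite. Hence
\begin{equation}
D_qH(x,q)=G(x)(q+\beta(x)),\qquad\ell(x,p)=\tfrac12G(x)^{-1}p\cdot p+\beta(x)\cdot p+\ell(x,0). \label{quad}
\end{equation}
The coefficients $G$ and $\beta$ are smooth because $\ell$ is smooth in $x$.

\textbf{Step 3} Let $N\geq2$, and equip $B_R$ with the Riemannian metric $G^{-1}$. Let $\gamma\subset B_R$ be a smooth embedded closed curve of length $L$, parametrized by arclength. Let $d(x)$ be the distance to $\gamma$. On a tubular neighborhood $\{d<4r_0\}$, let $s(x)\in\R/L\mathbb Z$ be the parameter of the nearest point. Then $G\nabla d\cdot\nabla s=0$ off $\gamma$, and $\nabla s=G^{-1}\dot\gamma$ on $\gamma$. Along the curve define
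\[
\theta=A\nabla s\cdot\nabla s,\qquad c=\dv(A\nabla s)-\beta\cdot\dot\gamma .
\]
For a smooth $L$-periodic function $U$, the operator $h\mapsto\theta h''+(c-U')h'$ has a unique invariant probability on the circle. Its density is
\begin{equation}
\mu[U](s)=\frac{\text{const}}{\theta(s)}\,e^{-W(s)}\int_s^{s+L}e^{W(t)}dt,\qquad W(s)=\int_0^s\frac{U'-c}{\theta}\,dt. \label{dens}
\end{equation}
We claim that (\ref{mon}) implies
\begin{equation}
\int_0^L(U-\tilde U)\big(\mu[U]-\mu[\tilde U]\big)ds\leq0. \label{mon1}
\end{equation}

Let $\zeta(d)$ be a cutoff equal to $1$ for $d\leq2r_0$ and to $0$ for $d\geq3r_0$. Put $u=\zeta(d)U(s)$ and
\[
\mathcal L_u=\dv(A\nabla\,\cdot\,)-G(\nabla u+\beta)\cdot\nabla .
\]
Solve $\mathcal L_u\varphi=-1$ in $\{d>r_0\}$, with $\varphi=0$ on $\{d=r_0\}$ and $A\nabla\varphi\cdot n=0$ on $\partial B_R$. By Hopf's lemma there is $r_1\in(r_0,2r_0)$ such that $G\nabla d\cdot\nabla\varphi>0$ for $r_0\leq d\leq r_1$. We choose one $r_1$ that works for both $U$ and $\tilde U$. Extend $\varphi$ smoothly so that it vanishes for $d\leq r_0/2$.

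Take a smooth function $D=\chi(d)$ with $\chi'>0$ on $(0,r_1)$ and $\chi=0$ on $[r_1,\infty)$. The probability measure $m_K=m[u+KD]\,dx$ satisfies
\begin{equation}
\int\mathcal L_uh\,dm_K=K\int G\nabla D\cdot\nabla h\,dm_K \label{mk}
\end{equation}
for all smooth $h$ that obey the boundary condition. We use three kinds of test functions.

First take a nondecreasing function of $d$ whose derivative has compact support in $(0,r_1)$. For compact intervals $I\subset\operatorname{int}I'$, $I'\subset(0,r_1)$, this gives $Km_K(d\in I)\leq Cm_K(d\in I')$. Applying this twice, we get $m_K(d\in I)=O(K^{-2})$. Next, $h=\varphi$ gives
\[
m_K(d\geq r_0)\leq C(1+K)\,m_K(r_0/2\leq d\leq r_0)\longrightarrow0 .
\]
Every weak limit of $m_K$ as $K\to\infty$ is therefore carried by $\gamma$. Finally, take $h=\zeta(d)h_0(s)$. The right side of (\ref{mk}) vanishes, and $\mathcal L_uh=\theta h_0''+(c-U')h_0'$ on $\gamma$. So the limit is $\mu[U]\,ds$. The same holds for $\tilde u=\zeta(d)\tilde U(s)$. Applying (\ref{mon}) to $u+KD$ and $\tilde u+KD$ and letting $K\to\infty$ proves (\ref{mon1}).

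If $N=1$, no limit is needed. In the arclength coordinate of the interval, (\ref{mon1}) is just (\ref{mon}) for compactly supported $U$ and $\tilde U$. In this case $\theta=A/G$, and the integral factor in (\ref{dens}) is absent.

\textbf{Step 4} We show that $\theta$ is constant. Fix interior points $s_1\neq s_2$ and a small $\delta>0$. Let $E_j$ be a smooth bump supported in $(s_j-\delta,s_j+\delta)$, which increases to its unique maximum $E_j(s_j)=1$ and then decreases. For $t_1,t_2>0$ put
\[
U=-K\big(t_1\theta(s_1)E_1+t_2\theta(s_2)E_2\big).
\]
On the support of $E_j$ we have $\theta(s_j)/\theta=1+O(\delta)$, and $\int|E_j'|=2$. Hence $W=-K(t_1E_1+t_2E_2)+O(K\delta+1)$ over two periods, and (\ref{dens}) becomes
\[
\mu[U]=\text{const}\cdot\exp\big(K(t_1E_1+t_2E_2)+O(K\delta+1)\big).
\]
If $t_1>t_2$ and $\delta$ is small, then as $K\to\infty$ the mass concentrates where $E_1\geq1-O(\delta)$. Define $\tilde U$ in the same way with $\tilde t_1<\tilde t_2$. Its mass concentrates where $E_2\geq1-O(\delta)$. Divide (\ref{mon1}) by $K$, let $K\to\infty$, and then let $\delta\to0$. The result is
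\[
(t_2-\tilde t_2)\,\theta(s_2)\leq(t_1-\tilde t_1)\,\theta(s_1).
\]
Letting $t\to(2,2)$ and $\tilde t\to(1,1)$ gives $\theta(s_2)\leq\theta(s_1)$. By symmetry, $\theta$ is constant.

Along the curve, $\theta=Aq\cdot q/(Gq\cdot q)$ with $q=G^{-1}\dot\gamma$. For $N\geq2$, any two distinct points of $B_R$ lie on an embedded closed curve with prescribed tangent lines at these points. In every dimension we conclude that $A=TG$ for a constant $T>0$.

\textbf{Step 5} We show that $\beta$ is a gradient. This is automatic for $N=1$, so let $N\geq2$ and put $c_0=\int_0^Lc\,ds$. Fix $s_1<s_3<s_2<s_4<s_1+L$. Let $E_1,\dots,E_4$ be translates of one bump, with disjoint supports and maxima at these points. Consider
\[
U=-K^2(E_1+E_2)+KE_3+\tfrac12c_0E_1,\qquad\tilde U=-K^2(E_1+E_2)+KE_4 .
\]
Both potentials have deep wells at $s_1$ and $s_2$, but their barriers lie on different arcs.

We have $\theta=T$ and $e^{W(t+L)}=e^{-c_0/T}e^{W(t)}$. So the integral in (\ref{dens}) varies over a period by a factor bounded independently of $K$. Both densities therefore concentrate at $s_1$ and $s_2$, and their mass outside the wells is exponentially small in $K^2$. The integral is dominated by the barrier in $[s,s+L]$. For $\tilde U$ this is the barrier at $s_4$ for both wells. For $U$ it is the barrier at $s_3$ for the first well, and the one at $s_3+L$ for the second. The ratio of the mass of the first well to that of the second consequently tends to
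\[
\varrho=\exp\Big(-\frac1T\int_{s_1}^{s_2}c\,ds\Big)\quad\text{for }\tilde U,\qquad\varrho\,e^{c_0/T}e^{-c_0/2T}=\varrho\,e^{c_0/2T}\quad\text{for }U .
\]
In the limit, (\ref{mon1}) reads
\[
\frac{c_0}2\left(\frac{\varrho\,e^{c_0/2T}}{1+\varrho\,e^{c_0/2T}}-\frac\varrho{1+\varrho}\right)\leq0,
\]
which forces $c_0=0$.

This argument used only (\ref{mon}). That inequality also holds for the same $A$ and $G$ with $\beta$ replaced by $0$, since the stationary density is then proportional to $e^{-u/T}$. Hence $\int_0^L\dv(A\nabla s)\,ds=0$ as well. Subtracting, we find that $\beta$ has zero circulation on every embedded closed curve, so $\beta=\nabla V$.

We now restore the index of the regime. We have proved that $A_i=T_iG_i$ and $\beta_i=\nabla V_i$, so $m_i[u]$ is proportional to $e^{-(u+V_i)/T_i}$. Identity (\ref{same}) with $u=0$ shows that the functions $V_i/T_i$ differ by constants. With any $u\neq0$ it then shows that the $T_i$ coincide. Together with (\ref{quad}), this is (b). \hfill$\square$

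\end{document}
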